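\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\g{\gamma}
\def\M{\mathcal{M}}
\def\Mg{\mathcal{M}_\gamma}
\def\MG{\mathcal{M}_\Gamma}
\def\Mall{\mathcal{M}_{all}}

\title{Contraction and controlled symmetries,\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can switch between patterns of synchrony when its input changes. A theorem of Gérard and Slotine accounts for this: if a smooth system contracts toward a linear subspace, and if the states fixed by a linear operator form a flow-invariant subspace containing it, then every solution defined for all positive times approaches these symmetric states exponentially. We prove the three cases of their theorem at once, in a few lines, by comparing two solutions of the auxiliary system that appears in the hypothesis. No new metric has to be constructed.
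\end{abstract}

\section{Introduction}

A small neural circuit may serve several computations if its input decides which of its neurons fire together. Gérard and Slotine~\cite{GS} describe this selection by two independent hypotheses. The first is contraction toward a subspace $\M$, such as the subspace of full synchrony, and is checked once. The second is flow-invariance of a larger subspace $\Mg$, made of the states fixed by a symmetry $\g$, and is set by the input. Their main result~\cite[Theorem~5]{GS} is that solutions then become $\g$-symmetric exponentially fast.

The difficulty is that $\M$ need not be invariant. An input that differs from one group of neurons to another destroys full synchrony, and this is its purpose. Yet the convergence theorem of Pham and Slotine~\cite{PS} asks for contraction and invariance of the \emph{same} subspace. Its extensions to seminorms and to infinite dimension also put an invariance condition on the subspace of the contraction hypothesis~\cite{JCB,CJB,SS}. Similarly, the symmetry theorems of Russo and Slotine~\cite[Theorems~4 and~9]{RS} assume full contraction, or contraction toward $\Mg$ itself.

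The proof in~\cite{GS} therefore moves the contraction hypothesis from $\M$ to $\Mg$. It builds a new metric from a matrix square root and a partial isometry (Lemma~4.4 there), applies the theorem of~\cite{PS}, and treats fully contracting systems separately. That lemma is the technical part of the proof. It holds for the identity metric, but fails for general constant metrics, as Example~\ref{ex:nested} shows.

Here we leave the contraction hypothesis alone and move the invariance instead, which takes one line. We use the auxiliary system of~\cite{PS}, in the spirit of the partial contraction method of Wang and Slotine~\cite{WS}. In~\cite{PS} its solution from the origin stays at the origin. Our observation is that, when $\M$ is not invariant, this solution may move but still describes symmetric states.

Section~\ref{sec:contraction} gives the definitions and Section~\ref{sec:sym} the proof. The only tool is the basic contraction theorem, which is proved in the appendix. Section~\ref{sec:input}, which the proof does not need, adds a bound for imperfect inputs when the metric is constant.

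\section{Contraction}
\label{sec:contraction}

We study
\begin{equation}
\label{eq:main}
\dot x=f(x,t),\qquad x\in\R^n,\quad t\ge0,
\end{equation}
with $f$ smooth. Solutions start at time $0$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Basic result}

A smooth system $\dot y=g(y,t)$ on $\R^m$ is \emph{contracting} with rate $\lambda>0$ if there are a $C^1$ square matrix $\Theta(y,t)$ and a constant $c>0$ such that, for all $y$, $t$ and $v$,
\[
\|\Theta v\|\ge c\|v\|,\qquad v^TFv\le-\lambda\|v\|^2,
\qquad\text{where }F=\Big(\dot\Theta+\Theta\frac{\partial g}{\partial y}\Big)\Theta^{-1}.
\]
Here $\dot\Theta$ is the derivative along solutions, and $\Theta^T\Theta$ is called the \emph{metric}.

\begin{thm}[Contraction~\cite{LS}]
\label{thm:contraction}
Let $y_1$ be a solution on $[0,T)$, $T\le\infty$, of a system contracting with rate $\lambda$. Then any other solution $y_0$ exists on $[0,T)$, and $\|y_1(t)-y_0(t)\|\le Ce^{-\lambda t}$ there, where $C$ depends only on the metric and the two initial states.
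\end{thm}

See Appendix~\ref{app:contraction} for the proof.

\subsection{Contraction toward a linear subspace}

Let $\M$ be a linear subspace of $\R^n$, and let the rows of $V$ be an orthonormal basis of $\M^\perp$. Then $P=I-V^TV$ is the orthogonal projector onto $\M$. Following~\cite[Section~2.2]{PS}, attach to each solution $x(t)$ of~\eqref{eq:main} the \emph{auxiliary system}
\begin{equation}
\label{eq:aux}
\dot y=Vf\big(V^Ty+Px(t),\,t\big).
\end{equation}
Since $V^TVx+Px=x$, one of its solutions is $Vx(t)$.

We say that $f$ \emph{contracts toward $\M$} with rate $\lambda$ if~\eqref{eq:aux} is contracting with rate $\lambda$ for every solution $x$. Invariance of $\M$ is not part of this definition. For $\M=\{0\}$ we take $V=I$, and recover contraction of~\eqref{eq:main} itself. The usual test is to find a constant invertible $\Theta$ such that
\begin{equation}
\label{eq:test}
v^T\,\Theta V\frac{\partial f}{\partial x}(x,t)V^T\Theta^{-1}\,v\le-\lambda\|v\|^2\qquad\text{for all }x,t,v.
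\end{equation}

\begin{rem}
This is the condition that~\cite{GS} takes from~\cite{PS}, except that we do not require a constant metric. It is printed in~\cite{GS} without the term $Px(t)$. That term has to be understood, since the convergence statements are false without it (Example~\ref{ex:slice}).
\end{rem}

\section{Symmetries and contraction}
\label{sec:sym}

\subsection{The spaces $\Mg$, $\MG$ and $\Mall$}

Let $\g$ be any linear operator on $\R^n$, and let $\Mg=\{x:\g x=x\}$. A \emph{$\g$-symmetric trajectory} is a smooth curve in $\Mg$. The system is \emph{$\g$-equivariant} if $f(\g x,t)=\g f(x,t)$ for all $x$ and $t$. The subspace $\Mg$ is \emph{flow-invariant} if $f(\Mg,t)\subset\Mg$ for all $t$. Equivariance implies flow-invariance, because $\g f(\xi,t)=f(\g\xi,t)=f(\xi,t)$ for $\xi\in\Mg$.

For a set $\Gamma$ of linear operators, put $\MG=\bigcap_{\g\in\Gamma}\Mg$. When $x$ is divided into components $x_i$ of equal dimension, put $\Mall=\{x: x_i=x_j\text{ for all }i,j\}$. Every permutation of the components fixes $\Mall$ pointwise.

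\subsection{The main theorem}

\begin{thm}[{\cite[Theorem~5]{GS}}]
\label{thm:sym}
Suppose that $f$ is $\g$-equivariant, or only that $\Mg$ is flow-invariant. Suppose also that one of the following holds with rate $\lambda$:
\begin{itemize}
\item[(i)] the system~\eqref{eq:main} is contracting;
\item[(ii)] $f$ contracts toward $\MG$, and $\g\in\Gamma$;
\item[(iii)] $f$ contracts toward $\Mall$, and $\g$ is a permutation of the components.
\end{itemize}
Then for every solution $x$ there are a $\g$-symmetric trajectory $z$ and a constant $C$ such that
\[
\|x(t)-z(t)\|\le Ce^{-\lambda t}
\]
for as long as $x$ is defined. In case (i), $z$ is a solution of~\eqref{eq:main}, the same for every $x$.
\end{thm}

\begin{proof}
In each case $f$ contracts toward a subspace $\M\subset\Mg$, namely $\{0\}$, $\MG$ or $\Mall$. Let $y$ be the solution of~\eqref{eq:aux} with $y(0)=0$, and put $z=V^Ty+Px$. As $Vx$ also solves~\eqref{eq:aux}, Theorem~\ref{thm:contraction} shows that $y$ exists as long as $x$ does, and that
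\[
\|x-z\|=\|V^T(Vx-y)\|=\|Vx-y\|\le Ce^{-\lambda t}.
\]
To see that $z$ is symmetric, note that $\M\subset\Mg$ gives
\begin{equation}
\label{eq:key}
V^T(V\xi)+Px=\xi+P(x-\xi)\in\Mg\qquad\text{for all }\xi\in\Mg.
\end{equation}
Since $f(\Mg,t)\subset\Mg$, the right-hand side of~\eqref{eq:aux} therefore maps the subspace $V\Mg$ into itself. So~\eqref{eq:aux} can be solved within $V\Mg$, and by uniqueness $y$ stays there. By~\eqref{eq:key} again, $z(t)\in\Mg$.

In case (i) we have $V=I$ and $P=0$, so $z$ is the solution of~\eqref{eq:main} starting at the origin.
\end{proof}

\begin{rem}
Once $\M$ is given, the construction of $z$ does not involve $\g$. The same $z$ therefore lies in every flow-invariant subspace containing $\M$, and has all the corresponding symmetries together.
\end{rem}

\begin{rem}
In cases (ii) and (iii) the conclusion is exponential convergence to $\Mg$, which is what~\cite{GS} draws from~\cite{PS}. In these two cases one cannot require $z$ to solve~\eqref{eq:main} as well (Example~\ref{ex:phase}).
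\end{rem}

\section{Input continuity}
\label{sec:input}

An actual input is only approximately symmetric, which adds an error $d(t)$ to the dynamics. Under the test~\eqref{eq:test}, its effect can be bounded directly, again without invariance of $\M$. We compare the state with a nearest point of $\Mg$, a classical device in the theory of flow-invariant sets~\cite{Bony,Red}. Put
\[
L=\Theta V,\qquad R(x)=\min_{\xi\in\Mg}\|L(x-\xi)\|.
\]
When $\M\subset\Mg$, the seminorm $R$ has kernel $\Mg$, so it is equivalent to the distance to $\Mg$.

\begin{thm}
\label{thm:input}
Suppose that $\Mg$ is flow-invariant and that~\eqref{eq:test} holds, with constant $\Theta$, for a subspace $\M\subset\Mg$. If $d$ is continuous, every solution of $\dot x=f(x,t)+d(t)$ satisfies, while it is defined,
\[
R(x(t))\le e^{-\lambda t}R(x(0))+\int_0^te^{-\lambda(t-\tau)}R(d(\tau))\,d\tau .
\]
\end{thm}

\begin{proof}
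Let $Q$ be the orthogonal projector onto $(L\Mg)^\perp$. Put $w=QLx$ and $r=V^T\Theta^{-1}w$, so that $R(x)=\|w\|$ and $Lr=w$. Then $L(x-r)\in L\Mg$, and $x-r\in\Mg$ because $\ker L=\M\subset\Mg$. Flow-invariance gives $w^TLf(x-r,t)=0$. Hence
\[
\frac12\frac{d}{dt}\|w\|^2=w^TL\big(f(x,t)-f(x-r,t)\big)+w^TQLd\le-\lambda\|w\|^2+\|w\|\,R(d),
\]
where we integrated~\eqref{eq:test}, with $v=w$, along the segment from $x-r$ to $x$. Thus $\frac{d}{dt}\big(e^{\lambda t}\|w\|\big)\le e^{\lambda t}R(d)$ wherever $w\ne0$. Integrate from the last zero of $w$ in $[0,t]$, or from $0$ if there is none.
\end{proof}

With $d=0$, this is a second proof of cases (ii) and (iii) under~\eqref{eq:test}, and it does not use Theorem~\ref{thm:contraction}.

\section{Discussion}

The identity~\eqref{eq:key} replaces the construction of a metric on $\Mg^\perp$, with its square root and partial isometry. The theorem of Pham and Slotine is no longer an ingredient: it is the special case $\M=\Mg$, in which $V\Mg=\{0\}$ and $y=0$. At the other extreme, $\M=\{0\}$, our proof becomes the known argument for case (i), which follows one solution starting in $\Mg$ (see~\cite{GS} and~\cite[Section~2.3]{PS}). The contribution of this note is that a single argument of the same size covers every $\M$ in between.

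Since the metric is never handled, it may depend on state and time in all three cases. In fact only the conclusion of Theorem~\ref{thm:contraction} is used, so other criteria for it, such as the matrix measures used in~\cite{RS}, serve equally well.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:contraction}}
\label{app:contraction}

This is the standard argument of~\cite{LS}; see also~\cite{Pham}.

\begin{proof}
For $s\in[0,1]$, let $y_s$ be the solution starting at $(1-s)y_0(0)+sy_1(0)$, and put $w_s=\Theta(y_s,t)\,\partial_sy_s$. The variational equation gives $\dot w_s=Fw_s$, so
\[
c\,\|\partial_sy_s(t)\|\le\|w_s(t)\|\le e^{-\lambda t}\|w_s(0)\|.
\]
Let $\tau\le T$ be maximal such that all the $y_s$ exist on $[0,\tau)$; by compactness $\tau>0$. Integration in $s$ gives $\|y_1(t)-y_s(t)\|\le Ce^{-\lambda t}$ on $[0,\tau)$, with $C=c^{-1}\max_s\|w_s(0)\|$. If $\tau<T$, this bound keeps all the $y_s$ in one compact set, so they all extend to a common time beyond $\tau$. This contradicts maximality, and so $\tau=T$.
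\end{proof}

\subsection{Examples}

These examples justify our comments on~\cite{GS}. They are not used in the proofs.

\begin{example}[Contraction does not pass to larger subspaces]
\label{ex:nested}
Lemma~4.4 of~\cite{GS} asserts that contraction toward $\M$ in a constant metric implies contraction, in some constant metric, toward any subspace containing $\M$. On $\R^2$, use the coordinates $w_1=x_1+3x_2$, $w_2=x_2$, and take
\[
\dot w_1=-2w_1,\qquad \dot w_2=-2w_2+\sin w_1\sin w_2 .
\]
In these coordinates the Jacobian is $-2I$ plus a matrix of norm at most $1$. So $f$ contracts toward $\{0\}$ with rate $1$ in a constant metric. For $\g=\mathrm{diag}(1,-1)$, the line $\Mg=\{x_2=0\}$ is flow-invariant, and hypothesis (ii) holds with $\Gamma=\{\g,-I\}$. However, contraction toward $\Mg$ in a constant metric would require $\partial f_2/\partial x_2<0$, whereas
\[
\frac{\partial f_2}{\partial x_2}=-2+3\cos w_1\sin w_2+\sin w_1\cos w_2=-2+\frac{3\sqrt3}{2}>0\qquad\text{at }x=(0,2\pi/3).
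\]
\end{example}

In the next two examples $\g$ exchanges the coordinates of $\R^2$, and $p=x_1+x_2$, $q=x_1-x_2$. Thus $\Mg=\Mall=\{q=0\}$, which is also $\MG$ for $\Gamma=\{\g\}$. Both systems are $\g$-equivariant.

\begin{example}[The term $Px(t)$ is needed]
\label{ex:slice}
Take $\dot p=0$, $\dot q=(p^2-1)q$. The system $\dot y=Vf(V^Ty,t)$ is $\dot y=-y$, which is contracting. Nevertheless the solution $(p,q)=(2,e^{3t})$ moves away from $\Mg$.
\end{example}

\begin{example}[The symmetric trajectory need not be a solution]
\label{ex:phase}
Take $\dot p=e^{2t}q^2$, $\dot q=-q$. Then~\eqref{eq:test} holds for $\Mall$ with $\Theta=1$ and $\lambda=1$. The solution $(p,q)=(t,e^{-t})$ converges to the symmetric trajectory $(t,0)$. It converges to no symmetric solution, since these are all constant.
\end{example}

\end{document}
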